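# Prescribed Stepsizes and Update Rules Accelerate Nonconvex Forward-Backward Iterations with Two Blocks or Scalar Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an objective with Łojasiewicz exponent $\theta\in(1/2,1)$, the Block Coordinate Variable Metric Forward-Backward algorithm converges in value at the rate $O(\ell^{-1/(2\theta-1)})$. We show that it can be accelerated on coercive nonconvex problems by choosing only its stepsizes and block order, provided that its metrics are uniformly bounded above and below and match the block curvature. Both choices are made in advance, and the objective decreases at every iteration. For two blocks, an analytic or semi-algebraic smooth term and a polyhedral convex penalty, stepsizes modelled on the Cantor set give finite length and the rate $O(\ell^{-2/(2\theta-1)})$. For any number of scalar blocks, a rule made of nested palindromes improves the exponent on $C^4$ objectives with positive coordinate curvatures, when the initial value is near the minimum. Up to logarithms, it doubles the exponent when $\theta\le3/4$. An example shows that doubling is the most one can guarantee and that, with three blocks, the cyclic order cannot accelerate when the stepsizes are bounded away from zero. All constants may depend on the dimension.

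## 1 Introduction

We consider the problem

$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad G(x):=F(x)+R(x),\qquad R(x):=\sum_{j=1}^J R_j(x^{(j)}),\tag{1}$$

where $x^{(1)},\dots,x^{(J)}$ are blocks of coordinates, $F$ is smooth and possibly nonconvex, and $R$ is convex. At iteration $\ell$, the Block Coordinate Variable Metric Forward-Backward (BC-VMFB) algorithm of Chouzenoux, Pesquet and Repetti [8] takes a block $j=j_\ell$, a symmetric positive definite (SPD) matrix $A_\ell$ and a stepsize $\gamma_\ell\in(0,2)$. It leaves the other blocks unchanged and sets

$$x_{\ell+1}^{(j)}=\operatorname*{argmin}_y\; R_j(y)+\langle\nabla_jF(x_\ell),y\rangle+\frac1{2\gamma_\ell}\big\langle y-x_\ell^{(j)},A_\ell(y-x_\ell^{(j)})\big\rangle .\tag{2}$$

In [8], the metrics come from quadratic majorants, the order is essentially cyclic, and $\gamma_\ell$ stays away from $0$ and $2$. Under the Kurdyka-Łojasiewicz (KL) inequality with exponent $\theta\in(1/2,1)$, the iterates converge at the rate $O(\ell^{-(1-\theta)/(2\theta-1)})$. The corresponding rate for the values is $O(\ell^{-1/(2\theta-1)})$ [14]. These are also the exponents of the proximal point algorithm [2] and of PALM [5]. Wider classes of update rules are known to preserve convergence [6]. This theory leaves open whether the freedom to choose $j_\ell$ and $\gamma_\ell$ can improve the rate.

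For linear systems, Young's theory of successive over-relaxation (SOR) [21] gives a square-root speed-up for consistently ordered matrices, which include those with two blocks. Oseledets, Rakhuba and Uschmajew [17] carried it over to the local linear convergence of alternating low-rank optimization, at minimizers that are nondegenerate modulo symmetries. Prescribed fractal stepsizes accelerate gradient descent on convex functions [1]. Momentum attains the exponent $2/(2\theta-1)$ on convex functions under a flatness condition [3], and it accelerates on nonconvex functions under aiming conditions [16]. For general smooth nonconvex functions, the momentum bounds of [7], combined with the KL inequality, give exponents that tend to $4/3$ or $3/2$ as $\theta\to1$.

We show that (2) itself can be accelerated, with no extrapolation, restart or line search. The objective is assumed coercive, and the metrics must be bounded and tight (Assumption 2.2).

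* **Two blocks.** Let $R$ be polyhedral and $F$ be tame, for instance analytic. One explicit stepsize sequence doubles both exponents above, from every initial point (Theorem 3.2). This follows from a nonasymptotic inequality that uses neither convexity nor the KL property (Theorem 3.1).
* **Scalar blocks.** Let $J=N$, $R=0$ and $F\in C^4$, with positive coordinate curvatures at the minimizers. A rule depending only on $N$ gives the exponent $\min\{2/(2\theta-1),\,4/(8\theta-5)\}$ for $\theta\ge3/4$ and $2/(2\theta-1)$ for $\theta\le3/4$, up to logarithms, when $G(x_0)$ is near $\min G$ (Theorem 4.1). In fixed dimension and up to logarithms, the same construction extends the SOR speed-up to every SPD matrix (Corollary 4.1).

The two-block proof combines a virial identity, an idea from mechanics used for analytic potentials in [18], with Lipschitz stratifications [15, 19]. Quantitative stratifications have previously served to analyse subgradient descent [9].

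Our constants are not explicit and depend on the dimension. The results therefore do not conflict with the dimension-free lower bound of [22]. They concern algorithm (2), and we claim no advantage over higher-order methods.

Section 2 gives the assumptions and the schedules. Sections 3 and 4 treat two blocks and scalar blocks. Section 5 contains an application and lower bounds.

## 2 Proposed Optimization Method

### 2.1 Analysis background

Block vectors are padded with zeros when viewed in $\mathbb R^N$, and $\operatorname{dist}(q,\varnothing)=+\infty$. *Definable* means definable in a fixed polynomially bounded o-minimal structure on the real field [11, 12]. Semi-algebraic functions and restrictions of real-analytic functions to closed balls are definable in one such structure.

We say that $G$ has *exponent* $\theta\in[1/2,1)$ *at level* $\xi$ if there exist $\kappa,\zeta>0$ such that

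$$\|s\|\ge\kappa\,(G(x)-\xi)^\theta\quad\text{whenever }\xi<G(x)\le\xi+\zeta\text{ and }s\in\partial G(x).\tag{3}$$

Under Assumptions 2.1 and 2.3 below, an exponent exists at every level [4]. We need two other published results.

**Proposition 2.1** (Halupczok and Yin). *Let $Z$ range over a definable family of closed subsets of $\mathbb R^n$ of dimension $\bar k$. There are definable families of closed sets $\varnothing=Z^{-1}\subset Z^0\subset\dots\subset Z^{\bar k}=Z$ and one constant $C$ with the following properties.*

*Each $Z^k\setminus Z^{k-1}$ is empty or a $k$-dimensional $C^1$ submanifold. For $q$ in it, let $P_q$ be the orthogonal projector onto its tangent space. Let $k_1>\dots>k_m$ be the indices $i<k$ such that $\operatorname{dist}(q,Z^i)<\operatorname{dist}(q,Z^{i-1})$, and let $q_l$ be a point of $Z^{k_l}$ nearest to $q$. Put $h_l=\|q-q_l\|$, $h_{m+1}=+\infty$, $\Pi_0=\mathrm I$ and $\Pi_l=P_{q_1}\cdots P_{q_l}$. Then, for every $q'\in Z^k\setminus Z^{k-1}$ with $\|q-q'\|\le2h_1$,*

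$$\|(\mathrm I-P_q)\Pi_l\|\le\frac{Ch_1}{h_{l+1}}\quad(1\le l\le m),\qquad\|(P_q-P_{q'})\Pi_l\|\le\frac{C\|q-q'\|}{h_{l+1}}\quad(0\le l\le m).\tag{4}$$

This is [15, Theorem 1.3.5], in the form of Definition 1.3.3(3) there with $c=2$.

**Proposition 2.2** (Fefferman and Phong [13]; see also [20]). *A nonnegative, compactly supported $C^4$ function on $\mathbb R^N$ is a finite sum of squares of $C^1$ functions with Lipschitz gradients.*

### 2.2 Assumptions

**Assumption 2.1.** Each $R_j$ is proper, convex and polyhedral, $\nabla F$ is locally Lipschitz, and $G$ is coercive.

We fix $x_0\in\operatorname{dom}R$, a closed ball $E$ containing $\{G\le G(x_0)\}$, and a Lipschitz constant $L$ of $\nabla F$ on $E$. We set

$$d_\ell=x_{\ell+1}-x_\ell,\qquad p_\ell=A_\ell d_\ell,\qquad a_\ell=\frac1{\gamma_\ell}-\frac12>0.$$

Take $r_0\in\partial R(x_0)$, and obtain $r_{\ell+1}$ from $r_\ell$ by replacing block $j_\ell$ with $-\nabla_{j_\ell}F(x_\ell)-p_\ell/\gamma_\ell$. By the optimality condition in (2),

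$$r_\ell\in\partial R(x_\ell),\qquad s_\ell:=\nabla F(x_\ell)+r_\ell\in\partial G(x_\ell).$$

Monotonicity of $\partial R_{j_\ell}$ and $\gamma_\ell<2$ give

$$\|d_\ell\|\le2\operatorname{dist}(0,\partial G(x_\ell))/\lambda_{\min}(A_\ell).\tag{5}$$

**Assumption 2.2.** There exist $\underline\nu,\overline\nu>0$ and $M\ge0$ such that, for every $\ell$,

1. $\underline\nu\,\mathrm I\preceq A_\ell\preceq\overline\nu\,\mathrm I$;
2. $F(x_{\ell+1})\le F(x_\ell)+\langle\nabla F(x_\ell),d_\ell\rangle+\frac12\langle p_\ell,d_\ell\rangle$;
3. the vector $e_\ell:=\nabla_{j_\ell}F(x_{\ell+1})-\nabla_{j_\ell}F(x_\ell)-p_\ell$ satisfies $\|e_\ell\|\le M\|s_\ell\|\,\|d_\ell\|$.

Conditions 1 and 2 follow from the majorization assumption of [8]. Condition 3 is additional, and says that the majorant is tight.

**Remark 2.1.** Suppose that the diagonal blocks $\nabla^2_{jj}F$ are positive definite on $\{G\le G(x_0)\}$.

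(i) If $F$ is a polynomial of degree at most two in each block, then $A_\ell=\nabla^2_{j_\ell j_\ell}F(x_\ell)$ satisfies Assumption 2.2 with $M=0$.

(ii) If $\nabla^2F$ is locally Lipschitz, one may take $A_\ell=\nabla^2_{j_\ell j_\ell}F(x_\ell)+M_0\min\{\|s_\ell\|,1\}\,\mathrm I$ with $M_0$ large. Indeed, $\operatorname{dist}(0,\partial G)$ is bounded on the level set, so (5) gives $\|d_\ell\|\le\min\{1,2\|s_\ell\|/\underline\nu\}$. Conditions 2 and 3 then follow from Taylor's formula on the unit neighbourhood of $E$.

The next assumption is used only for two blocks.

**Assumption 2.3.** The restriction of $F$ to every closed ball is definable.

### 2.3 Stepsizes and update rules

For $T\ge2$, let $\gamma(T)=2T/(T+2)\in[1,2)$. The choice $\gamma_\ell=\gamma(T)$ means that $a_\ell=1/T$.

**Two blocks.** The blocks alternate. Define lists of stepsizes by

$$\mathcal C_0=(1,1),\qquad\mathcal C_{m+1}=\big(\mathcal C_m,\ \underbrace{\gamma(2\cdot3^m),\dots,\gamma(2\cdot3^m)}_{2\cdot3^m\text{ times}},\ \mathcal C_m\big).\tag{6}$$

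Thus $\mathcal C_m$ has length $2\cdot3^m$. The *Cantor schedule* consists of stages $m=0,1,\dots$, where stage $m$ is $\mathcal C_m$ followed by $2\cdot3^m$ unit stepsizes.

**Scalar blocks.** Let $J=N\ge2$. We build sets of palindromes of odd length over the alphabet $\{1,\dots,N\}$, starting from the set $\mathcal P()$ of single letters. The set $\mathcal P(\Lambda_1,\dots,\Lambda_d)$ consists of $\mathcal P(\Lambda_1,\dots,\Lambda_{d-1})$ and all the words

$$(\pi_0\cdots\pi_d)^{\Lambda_d}\;\pi\;(\pi_d\cdots\pi_0)^{\Lambda_d},\qquad\pi,\pi_0,\dots,\pi_d\in\mathcal P(\Lambda_1,\dots,\Lambda_{d-1}).\tag{7}$$

Let $\mathcal P_m$ be the union of the sets $\mathcal P(\Lambda_1,\dots,\Lambda_{N-1})$ over all $\Lambda_i\in\{1,2,4,\dots\}$ with product at most $2^m$. Let $n_m$ be the total length of its words. With $C$ depending only on $N$,

$$|\mathcal P_m|\le C(m+1)^{N-1},\qquad2^m\le n_m\le C(m+1)^{N-1}2^m.\tag{8}$$

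A *round of order $m$* reads the words of $\mathcal P_m$ one after another and updates the coordinates they list. It uses the stepsize $1$ at the centre of each word and $\gamma(n_m)$ elsewhere. The *palindromic schedule* consists of stages $i=0,1,\dots$, where stage $i$ performs $2^{i-m}$ rounds of order $m$ for each $m=0,\dots,i$.

## 3 Convergence Analysis for Two Blocks

### 3.1 Descent properties

The first lemma holds for every $J$.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, let $D_\ell=R(x_\ell)-R(x_{\ell+1})+\langle r_{\ell+1},d_\ell\rangle\ge0$. Then*

$$G(x_\ell)-G(x_{\ell+1})\ge\underline\nu\,a_\ell\|d_\ell\|^2+D_\ell,\tag{9}$$

$$s_\ell^{(j_\ell)}=-(\tfrac12+a_\ell)p_\ell-(r_{\ell+1}-r_\ell),\qquad s_{\ell+1}^{(j_\ell)}=(\tfrac12-a_\ell)p_\ell+e_\ell.\tag{10}$$

*Over consecutive iterations during which $G$ decreases by $\delta$,*

$$\sum\|d_\ell\|\le\Big(\frac\delta{\underline\nu}\sum a_\ell^{-1}\Big)^{1/2},\qquad\sum a_\ell\|d_\ell\|\le\Big(\frac\delta{\underline\nu}\sum a_\ell\Big)^{1/2}.\tag{11}$$

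*Proof.* The definition of $r_{\ell+1}$ gives (10) and $\langle\nabla F(x_\ell)+r_{\ell+1},d_\ell\rangle=-(\frac12+a_\ell)\langle p_\ell,d_\ell\rangle$. Together with Assumption 2.2, this yields (9). The Cauchy-Schwarz inequality gives (11). ∎

In the rest of this section, $J=2$, the blocks alternate, and Assumptions 2.1–2.3 hold. Adding the two blocks of $s_\ell$ gives

$$s_\ell=\tfrac12(p_{\ell-1}-p_\ell)-(a_{\ell-1}p_{\ell-1}+a_\ell p_\ell)+e_{\ell-1}-(r_{\ell+1}-r_\ell).\tag{12}$$

This is a discrete Newton law, with momentum $p_\ell$ and friction $a_\ell$.

If $\gamma_\ell,\gamma_{\ell+1}\ge1$, the definition of $r_{\ell+2}$ gives

$$\|s_{\ell+2}\|\le(2L+\overline\nu)(\|d_\ell\|+\|d_{\ell+1}\|).\tag{13}$$

Hence two consecutive unit stepsizes yield

$$G(x_\ell)-G(x_{\ell+2})\ge c_*\|s_{\ell+2}\|^2,\qquad c_*=\frac{\underline\nu}{4(2L+\overline\nu)^2}.\tag{14}$$

A *window of order $m$* is a run of iterations with stepsizes $\mathcal C_m$. Its iterates include both endpoints. By (6), it contains $2^{m-i}$ nonoverlapping *subwindows* of order $i$, for each $i\le m$.

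Fix $g>0$ and put $\varrho_m=9^mg$. A window of order $m$ is *admissible* if $M\varrho_m\le1$ and $\|s_\ell\|\ge g$ at all its iterates. Its subwindows are then admissible. If $G$ decreases by $\delta$ over the window, its *efficiency* is

$$u=\frac{\delta}{g\varrho_m}.$$

Applying (14) to the subwindows of order $0$ shows that an admissible window satisfies

$$u\ge c_*(2/9)^m.\tag{15}$$

Our goal is a lower bound on $u$ that is independent of $m$ and $g$.

### 3.2 Geometric tools

The next two lemmas are set in the framework of Proposition 2.1, and their constants are uniform over the family. The first is the extension property of Mostowski and Parusiński [19, Proposition 1.5]. We recall its proof to check uniformity.

**Lemma 3.2.** *There is $C_0$ with the following property. Let $\bar q\in Z^k\setminus Z^{k-1}$, let $\bar v$ be a unit tangent vector at $\bar q$, and let $0<\Delta\le\operatorname{dist}(\bar q,Z^{k-1})$ be finite. Then there is a $(C_0/\Delta)$-Lipschitz field $V$ on $\mathbb R^n$ such that $V(\bar q)=\bar v$ and $P_qV(q)=V(q)$ for all $q\in Z$.*

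*Proof.* Suppose that $V$ is $\Lambda$-Lipschitz and tangent at the points of $Z^{i-1}$. For $q=q_0\in Z^i\setminus Z^{i-1}$, telescoping gives

$$V(q)=\sum_{l=0}^{m-1}\Pi_l\big(V(q_l)-V(q_{l+1})\big)+\Pi_mV(q_m),\qquad\|V(q_l)-V(q_{l+1})\|\le2\Lambda h_{l+1}.$$

Since $h_{m+1}=+\infty$, (4) implies

$$\|(\mathrm I-P_q)V(q)\|\le C'\Lambda\operatorname{dist}(q,Z^{i-1}),\qquad\|(P_q-P_{q'})V(q)\|\le C'\Lambda\|q-q'\|,$$

for the points $q'$ allowed in (4). For any other $q'\in Z^i$, both $q$ and $q'$ lie within $2\|q-q'\|$ of $Z^{i-1}$, and we use the first estimate at both points. Thus $q\mapsto P_qV(q)$ is $C''\Lambda$-Lipschitz on $Z^i$, and it equals $V$ on $Z^{i-1}$. Kirszbraun's theorem extends it to $\mathbb R^n$.

It remains to start from $V(q)=\max\{0,1-\|q-\bar q\|/\Delta\}\,\bar v$ and apply this step for $i=k,\dots,\bar k$. ∎

Let $\tau$ be one of the coordinates of $\mathbb R^n$. The *slope* at $q\in Z$ is $\sigma(q)=\|P_q\nabla\tau\|\le1$.

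**Lemma 3.3.** *There is an integer $N_0$ such that, if $B$ is a ball of radius $\rho$ and the slope is at most $\sigma$ on $X=B\cap(Z^k\setminus Z^{k-1})$, then $\tau(X)$ is covered by $N_0$ intervals of length at most $2n\sigma\rho$.*

*Proof.* By definable choice, there is a map $t\mapsto q(t)\in X$ on $\tau(X)$ with $\tau(q(t))=t$, definable jointly in all parameters. By $C^1$ cell decomposition [11], $\tau(X)$ splits into a uniformly bounded number of points and of open intervals on which $q$ is $C^1$ with monotone coordinates. On such an interval, the curve has length at most $2n\rho$, and $1=\langle\nabla\tau,q'(t)\rangle\le\sigma\|q'(t)\|$. Integration gives the bound. ∎

We now choose $Z$. Take $\eta>0$ such that $\eta R$ and $\eta G$ are $1$-Lipschitz on $E\cap\operatorname{dom}R$. Describe the epigraph of $\eta R$ by inequalities $\langle\omega_i,(x,z)\rangle\le\chi_i$, $1\le i\le I$, with $\|\omega_i\|=1$. In $\mathbb R^{N+3}$, with coordinates $(x,z,\tau,w)$, let

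$$Y_0=\big\{\big(x,\ \eta R(x),\ \tau,\ \eta(G(x)-g\tau)\big):x\in E\cap\operatorname{dom}R,\ \tau\in\mathbb R\big\},$$

$$Y_i=\{\langle\omega_i,(x,z)\rangle=\chi_i\}\quad(1\le i\le I),\qquad Y_{I+1}=\{w=0\}.$$

With $(f_i)_{0\le i\le I+1}$ the canonical basis of $\mathbb R^{I+2}$, put

$$Z=\bigcup_{i=0}^{I+1}Y_i\times\mathbb Rf_i .$$

These sets are closed, have dimension $N+3$, and form a definable family indexed by $g$. We identify $\mathbb R^{N+3}$ with $\mathbb R^{N+3}\times\{0\}$.

**Lemma 3.4.** *Let $V$ be a field given by Lemma 3.2. On each hyperplane $Y_i$, $i\ge1$, the vector $(V_x,V_z,V_\tau,V_w)$ is parallel to $Y_i$. At a point of $Y_0$ above $x$, every $r\in\partial R(x)$ satisfies*

$$V_z=\eta\langle r,V_x\rangle,\qquad V_w=\eta\big(\langle\nabla F(x)+r,V_x\rangle-gV_\tau\big).\tag{16}$$

*Proof.* Let $q\in Y_i$ and $\varepsilon\ne0$. Near $(q,\varepsilon f_i)$, the set $Z$ coincides with $Y_i\times\mathbb Rf_i$. Hence the first $N+3$ components of $V(q,\varepsilon f_i)$ form the velocity at $t=0$ of a $C^1$ curve in $Y_i$ through $q$. For $i\ge1$, this velocity is parallel to $Y_i$.

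For $i=0$, the $C^1$ function $z(t)-\eta\langle r,x(t)\rangle$ is minimal at $t=0$, and $w=\eta F(x)+z-\eta g\tau$ along the curve. Differentiation gives (16). These linear relations do not depend on $\varepsilon$, so they persist as $\varepsilon\to0$. ∎

### 3.3 Accelerated descent theorem

In this subsection, constants depend only on $L$, $\underline\nu$, $\overline\nu$ and the family of sets $Z$.

Consider a window of order $m$ that starts at $\ell_0$. We lift its iterates to $Y_0$ in two ways:

$$q_\ell=\Big(x_\ell,\ \eta R(x_\ell),\ \frac{G(x_\ell)}g,\ 0\Big),\qquad\tilde q_\ell=\Big(x_\ell,\ \eta R(x_\ell),\ \frac{G(x_{\ell_0})}g,\ \eta\big(G(x_\ell)-G(x_{\ell_0})\big)\Big).$$

Along the window, $\tau(q_\ell)$ is nonincreasing and drops by $u\varrho_m$. Moreover, $\|\tilde q_{\ell+1}-\tilde q_\ell\|\le\sqrt3\|d_\ell\|$. Induction on (6) gives $\sum a_\ell^{-1}\le4\cdot9^m$. By (11), there is $C_1\ge1$ such that, whenever $u\le1$,

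$$\|q_\ell-q_{\ell_0}\|\le C_1\sqrt u\,\varrho_m,\qquad\|\tilde q_\ell-q_{\ell_0}\|\le C_1\sqrt u\,\varrho_m.\tag{17}$$

The next lemma says that a large stratum near an inefficient window is almost horizontal.

**Lemma 3.5.** *There is $C_2$ with the following property. Consider an admissible window of order $m$ and efficiency $u$. If $\bar q\in Z^k$ satisfies $\|\bar q-q_{\ell_0}\|\le\varrho_m$ and $\operatorname{dist}(\bar q,Z^{k-1})\ge K\varrho_m$ for some $K\ge1$, then*

$$\sigma(\bar q)\le C_2(\sqrt u+1/K).$$

*Proof.* Write $\sigma=\sigma(\bar q)$. In view of $\sigma\le1$ and (15), we may assume that $\sigma>0$, $u\le1$ and $m\ge2$.

Apply Lemma 3.2 to $\bar v=P_{\bar q}\nabla\tau/\sigma$. The resulting field has Lipschitz constant $\Lambda=C_0/(K\varrho_m)$ and satisfies $V_\tau(\bar q)=\sigma$. Put $v_\ell=V_x(\tilde q_\ell)$. By (17),

$$\|v_\ell\|\le C,\qquad V_\tau(\tilde q_\ell)\ge\sigma-C/K,\qquad\|v_{\ell+1}-v_\ell\|\le\sqrt3\Lambda\|d_\ell\|.$$

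The component $V_w$ vanishes on $\{w=0\}$, so $|V_w(\tilde q_\ell)|\le\Lambda\eta\delta$. Since $\Lambda\delta=C_0ug/K$, (16) gives

$$\langle s_\ell,v_\ell\rangle\ge g(\sigma-C/K).\tag{18}$$

We next control the jumps of $r_\ell$. Write $(\eta r_{\ell+1},-1)=\sum_i\lambda_i\omega_i$, where the multipliers $\lambda_i\ge0$ are supported on the constraints active at $(x_{\ell+1},\eta R(x_{\ell+1}))$. Let $\epsilon_i$ be the slack of constraint $i$ at $(x_\ell,\eta R(x_\ell))$. Then $\sum_i\lambda_i\epsilon_i=\eta D_\ell$. Also $\epsilon_i=\operatorname{dist}(\tilde q_\ell,Y_i)$, so Lemma 3.4 gives $|\langle\omega_i,(V_x,V_z)(\tilde q_\ell)\rangle|\le\Lambda\epsilon_i$. Summing with the weights $\lambda_i$ and using $V_z(\tilde q_\ell)=\eta\langle r_\ell,v_\ell\rangle$, we obtain

$$|\langle r_{\ell+1}-r_\ell,v_\ell\rangle|\le\Lambda D_\ell.\tag{19}$$

The middle part of the window has $T=2\cdot3^{m-1}$ iterations, each with $a_\ell=1/T$. On the whole window $a_\ell\ge1/T$, so $\sum\|d_\ell\|^2\le T\delta/\underline\nu$. We can therefore pick $\ell_1$ in the first third of the middle part and $\ell_2$ in its last third with $\|d_{\ell_1}\|^2,\|d_{\ell_2}\|^2\le3\delta/\underline\nu$.

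Take the scalar product of (12) with $v_\ell$ and sum over $\ell_1<\ell\le\ell_2$. Summation by parts gives

$$\sum\langle p_{\ell-1}-p_\ell,v_\ell\rangle=\langle p_{\ell_1},v_{\ell_1+1}\rangle-\langle p_{\ell_2},v_{\ell_2}\rangle+\sum_{\ell_1<\ell<\ell_2}\langle p_\ell,v_{\ell+1}-v_\ell\rangle\le C(\sqrt\delta+\Lambda T\delta).$$

The friction terms contribute at most $C\sqrt\delta$, by (11). The terms $e_{\ell-1}$ contribute at most $CMT\delta$, by Assumption 2.2 and (13). The jumps contribute at most $\Lambda\delta$, by (19) and (9). Since $\ell_2-\ell_1\ge T/3$, comparison with (18) yields

$$Tg(\sigma-C/K)\le C\big(\sqrt\delta+(\Lambda+M)T\delta\big).$$

Finally, $\sqrt\delta=\frac32Tg\sqrt u$ and $(\Lambda+M)\delta\le(C_0+1)ug$. ∎

**Theorem 3.1.** *Let $J=2$, let the blocks alternate, and let Assumptions 2.1–2.3 hold. There is $c>0$ such that every window of any order $m$, running from $\ell_0$ to $\ell_0'$, satisfies*

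$$G(x_{\ell_0})-G(x_{\ell_0'})\ge c\min\Big\{9^mg^2,\ \frac gM\Big\},\qquad g=\min_{\ell_0\le\ell\le\ell_0'}\|s_\ell\|.\tag{20}$$

*The second term is omitted when $M=0$. If $F$ is a polynomial, $c$ depends only on $N$, $\deg F$, $I$, $L$, $\underline\nu$ and $\overline\nu$.*

*Proof.* We may assume that $g>0$. We prove the following statement by downward induction on $k$.

> $(\mathrm H_k)$ There exist $u_k>0$ and $K_k\ge1$, independent of $g$, such that every admissible window of any order $m$ whose first point $q$ satisfies $\operatorname{dist}(q,Z^{k-1})\ge K_k\varrho_m$ has efficiency greater than $u_k$.

Statement $(\mathrm H_{\bar k+1})$ is vacuous, because $q\in Z$. Assume $(\mathrm H_{k+1})$.

*Choice of constants.* Fix an integer $b$ with $2^b>4N_0$. Take an integer $b'$ so large that $\bar u:=K_{k+1}9^{-b'}$ satisfies $C_1\sqrt{\bar u}\le1/4$ and

$$2^{b'}\min\{c_*,u_{k+1}\}>9^bK_{k+1}.\tag{21}$$

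Put $\bar\sigma=9^{-b}\bar u/n$. Choose $u_k\in(0,\bar u]$ and $K_k\ge2$ such that $C_2(\sqrt{u_k}+1/(K_k-1))\le\bar\sigma$.

Suppose that a window $W$ of order $m$, with first point $q$, violates $(\mathrm H_k)$. The ball $B(q,\varrho_m)$ does not meet $Z^{k-1}$. By Lemma 3.5, the slope is at most $\bar\sigma$ on $Z^k\cap B(q,\varrho_m)$.

*A smallest inefficient subwindow.* Among the subwindows of $W$ with efficiency at most $\bar u$, which include $W$, take one of minimal order $i$. Call it $W'$, and let $q'$ be its first point. By (15) and (21), $i>b+b'$.

By (17), the points $q_\ell$ of $W'$ lie within $\varrho_i/4$ of $q'$, and $B':=B(q',\varrho_i/2)\subset B(q,\varrho_m)$. Put

$$h=\bar u\,\varrho_{i-b}=K_{k+1}\varrho_{i-b-b'}\le\varrho_i/4.$$

Lemma 3.3 covers $\tau(Z^k\cap B')$ by $N_0$ intervals of length at most $n\bar\sigma\varrho_i=h$. Enlarge each of them by $h$ on both sides.

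*Each subwindow of order $i-b$ of $W'$ visits an enlarged interval.* Such a subwindow contains $2^{b'}$ subwindows of order $i-b-b'$. If all of them started at distance at least $h$ from $Z^k$, then $(\mathrm H_{k+1})$ and (21) would make $\tau$ drop by more than

$$2^{b'}u_{k+1}\varrho_{i-b-b'}>\bar u\varrho_i.$$

This exceeds the drop over $W'$. Hence one of its points $q_\ell$ is within $h$ of a point of $Z^k$. That point lies in $B'$, so $\tau(q_\ell)$ belongs to an enlarged interval.

*Contradiction.* There are $2^b>4N_0$ subwindows of order $i-b$ in $W'$, so five of them visit the same enlarged interval. Since $\tau(q_\ell)$ is monotone, it drops by at most $3h$ in total over the middle three. One of these three has efficiency at most $h/\varrho_{i-b}=\bar u$. This contradicts the minimality of $i$ and proves $(\mathrm H_k)$.

Since $Z^{-1}=\varnothing$, statement $(\mathrm H_0)$ gives (20) when $9^mMg\le1$. If $Mg\le1<9^mMg$, we apply it to a subwindow of the largest order $i$ with $9^iMg\le1$, which gives a decrease of at least $u_0g/(9M)$. If $Mg>1$, (14) gives a decrease of at least $c_*g/M$.

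For polynomial $F$, the coefficients of $F$ and the data $E,\eta,\omega_i,\chi_i$ can be included among the parameters of a single semi-algebraic family. This proves the last assertion. ∎

### 3.4 Convergence rate

**Theorem 3.2.** *Let $J=2$, let Assumptions 2.1–2.3 hold, and use the Cantor schedule. Then $\sum\|x_{\ell+1}-x_\ell\|<\infty$, and $x_\ell$ converges to a critical point $\widehat x$ of $G$. Let $\theta$ be an exponent at level $G(\widehat x)$.*

*(i) If $\theta>1/2$, then*

$$G(x_\ell)-G(\widehat x)=O\big(\ell^{-\frac2{2\theta-1}}\big),\qquad\|x_\ell-\widehat x\|=O\big(\ell^{-\frac{2(1-\theta)}{2\theta-1}}\big).$$

*(ii) If $\theta=1/2$, both quantities converge linearly.*

*In particular, $G(x_\ell)-G(\widehat x)=o(\ell^{-2})$ in all cases.*

*Proof.* Let $\xi=\lim G(x_\ell)$ and let $\theta$ be any exponent at level $\xi$. If the value $\xi$ is reached, the sequence becomes constant by (9), and its limit is critical by (13). Assume that it is not reached.

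Stage $m$ starts at $\ell_m=2(3^m-1)$. Put $t_m=G(x_{\ell_m})-\xi$. For large $m$, (3) gives $\|s_\ell\|\ge\kappa t_{m+1}^\theta$ throughout stage $m$. By (20), at least one of the following holds:

$$t_{m+1}\le C(9^{-m}t_m)^{1/(2\theta)},\qquad t_{m+1}\le Ct_m^{1/\theta}.$$

Suppose that $\theta>1/2$, and put $y_m=9^{m/(2\theta-1)}t_m$. The first inequality reads $y_{m+1}\le C'y_m^{1/(2\theta)}$. For large $m$, the second implies $y_{m+1}\le y_m$, because $t_m\to0$ and $\theta<1$. As $2\theta>1$, the sequence $(y_m)$ is bounded. This gives the rate for $G(x_\ell)-\xi$.

By (11), the path length of stage $m$ is at most $C3^m\sqrt{t_m}=O(3^{-2m(1-\theta)/(2\theta-1)})$. Summing these bounds gives finite length and the rate for the iterates.

If $\theta=1/2$, we apply (14) and (3) to the $3^m$ pairs of unit steps that end stage $m$. For large $m$, this gives $t_{m+1}\le(1+c_*\kappa^2)^{-3^m}t_m$. The same length bound yields linear convergence.

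In both cases, $s_\ell\to0$ by (13). Since $G$ is continuous on its closed domain and $\partial R$ has a closed graph, $G(\widehat x)=\xi$ and $0\in\partial G(\widehat x)$. ∎

**Remark 3.1.** Suppose that (3) holds with $\xi=\min G$, and fix the constants of Assumption 2.2. The estimates are then uniform over all $x_0$ with $G(x_0)\le\xi+\zeta$. Indeed, $t_m-t_{m+1}\ge c_*\kappa^2t_{m+1}^{2\theta}$ makes $t_m$ tend to zero uniformly.

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose that $M=0$.*

*(i) The Cantor schedule gives $\min_{k\le\ell}\|s_k\|^2\le C\,(G(x_0)-\min G)/\ell^2$ for $\ell\ge2$.*

*(ii) Suppose that $\|s_\ell\|^2\ge\mu\,(G(x_\ell)-\min G)$ for all $\ell$, with $\mu\in(0,1]$. Repeating $\mathcal C_m$ with $m=\lceil\log_9(1/\mu)\rceil$ reduces the optimality gap by a factor $\varepsilon\le1/2$ within $C\mu^{-1/2}\log(1/\varepsilon)$ iterations.*

*In both statements, $C$ depends only on the constant $c$ of Theorem 3.1.*

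*Proof.* For (i), apply (20) to the last list $\mathcal C_m$ that opens a stage and is completed by time $\ell$. For (ii), (20) shows that each repetition divides the gap by at least $1+c$. ∎

## 4 Convergence Analysis for Scalar Blocks

Identity (12) is specific to two blocks. With more blocks, we use the fact that a step with $\gamma_\ell$ near $2$ is almost a reflection. A palindrome then acts along a new direction, which may point along a flat valley of $G$.

### 4.1 Products of reflections

For a unit vector $v$ in a Euclidean space, let $S_v=\mathrm I-2vv^\top$. Given unit vectors $\mathbf n_1,\dots,\mathbf n_N$, the *root* of the palindrome $\pi=(i_1,\dots,i_k,\dots,i_1)$ is

$$v(\pi)=S_{\mathbf n_{i_1}}\cdots S_{\mathbf n_{i_{k-1}}}\mathbf n_{i_k}.$$

The product of all the reflections listed by $\pi$ is $S_{v(\pi)}$. Hence the word (7) has the root $(S_{v(\pi_0)}\cdots S_{v(\pi_d)})^{\Lambda_d}v(\pi)$.

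**Lemma 4.1.** *Let $v_1,\dots,v_d$ be unit vectors with span $U$ and Gram matrix at least $\lambda\mathrm I$, where $\lambda>0$. Let $v_0$ be a unit vector with $\varphi=\operatorname{dist}(v_0,U)>0$, and put $W=S_{v_0}\cdots S_{v_d}$. There is $c>0$, depending only on $d$ and $\lambda$, such that every integer $\Lambda\ge1$ with $\Lambda\varphi\le1/2$ satisfies*

$$\max_{1\le i\le d}\operatorname{dist}(W^\Lambda v_i,U)\ge c\,\Lambda\varphi.$$

*Proof.* We work in $U+\mathbb Rv_0$, and let $f$ be a unit normal to $U$ in this space. Expanding the product gives $\mathrm I-W=\sum_{i\le j}K_{ij}v_iv_j^\top$ with $K_{ii}=2$. As for Coxeter elements [10], it follows that

$$\det(\mathrm I-W)=2^{d+1}\det\operatorname{Gram}(v_0,\dots,v_d)\ge2^{d+1}\lambda^d\varphi^2.$$

So $1$ is not an eigenvalue of the real orthogonal matrix $W$. Every eigenvalue $z\ne-1$ therefore has a distinct conjugate, and all factors $|1-z|$ are at most $2$. Consequently, every eigenvalue satisfies

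$$|1-z|\ge\psi:=2\lambda^{d/2}\varphi.$$

On the other hand, $\|(\mathrm I-W)f\|=2\varphi$. By Markov's inequality, at least $3/4$ of the spectral mass of $f$ lies on eigenvalues with $|1-z|\le4\varphi$. For these, $\Lambda|\arg z|\le\pi$, so $|1-z^\Lambda|\ge2\Lambda\psi/\pi$. Thus

$$\Lambda\psi/2\le\|W^{-\Lambda}f-f\|\le2\Lambda\varphi\le1.$$

The projection of the unit vector $W^{-\Lambda}f$ onto $U$ therefore has norm at least $\Lambda\psi/4$. Hence

$$\sum_{i=1}^d\operatorname{dist}(W^\Lambda v_i,U)^2=\sum_{i=1}^d\langle v_i,W^{-\Lambda}f\rangle^2\ge\lambda(\Lambda\psi/4)^2.\qquad∎$$

**Lemma 4.2.** *There is $C$, depending only on $N$, such that for all unit vectors $\mathbf n_1,\dots,\mathbf n_N$, all vectors $y$, all $h\in\mathbb R^N$ and all $m$,*

$$\Big|\Big\langle y,\sum_jh_j\mathbf n_j\Big\rangle\Big|\le C\Big(\Big\|\sum_jh_j\mathbf n_j\Big\|+2^{-m}\|h\|\Big)\max_{\pi\in\mathcal P_m}|\langle y,v(\pi)\rangle|.$$

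*Proof.* The constants $c_d>0$ below depend only on $N$. For $d=1,2,\dots$, we construct powers of two $\Lambda_1,\dots,\Lambda_{d-1}$ with product $T\le2^m$, and roots $v_1,\dots,v_N$ of words in $\mathcal P(\Lambda_1,\dots,\Lambda_{d-1})$. After renumbering the coordinates, they will satisfy:

* (a) $v_1,\dots,v_d$ span $U_d=\operatorname{span}(\mathbf n_1,\dots,\mathbf n_d)$, and their Gram matrix is at least $c_d\mathrm I$;
* (b) for each $i>d$, $v_i-\alpha_i\mathbf n_i\in U_d$ for some $\alpha_i$ with $|\alpha_i|\ge c_dT$.

For $d=1$, take $v_i=\mathbf n_i$. We stop if $d=N$. Otherwise, let $\varphi_i=\operatorname{dist}(v_i,U_d)$ and $\varphi=\max_{i>d}\varphi_i$.

If $\varphi>1/2$, set $\Lambda_d=1$ and keep the roots. If not, let $\Lambda_d$ be the largest power of two such that $\Lambda_d\varphi\le1/2$ and $T\Lambda_d\le2^m$. By Lemma 4.1, each $v_i$ with $i>d$ and $\varphi_i>0$ can be replaced by the root of a word (7) that lies in $U_d+\mathbb Rv_i$, at distance at least $c\Lambda_d\varphi_i$ from $U_d$. When $\varphi_i=0$, both $v_i$ and $\mathbf n_i$ lie in $U_d$, so $\alpha_i$ is arbitrary. In all cases, (b) now holds with $T\Lambda_d$ in place of $T$ and a smaller constant.

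We stop if $T\Lambda_d=2^m$. Otherwise $\Lambda_d\varphi>1/4$, so the distance from one of the new roots to $U_d$ is bounded below by a constant. Numbering that root $d+1$ gives (a) and (b) for $d+1$.

When the construction stops, all the roots come from $\mathcal P_m$, and $|\alpha_i|\ge c2^m$ for all $i>d$. Thus

$$\sum_jh_j\mathbf n_j=\sum_{i>d}\frac{h_i}{\alpha_i}v_i+v,\qquad v\in U_d,\quad\|v\|\le\Big\|\sum_jh_j\mathbf n_j\Big\|+C2^{-m}\|h\|.$$

By (a), $v$ is a combination of $v_1,\dots,v_d$ with coefficients bounded by $C\|v\|$. Taking the scalar product with $y$ gives the result. ∎

### 4.2 Convergence rate

**Assumption 4.1.** $J=N\ge2$, $R=0$, and $F$ is coercive and $C^4$. For every $j$, $\partial^2_{jj}F>0$ on $\operatorname{Argmin}F$. Moreover, $F$ has exponent $\theta\in(1/2,1)$ at level $\min F$.

**Lemma 4.3.** *Under Assumptions 2.2 and 4.1, there exist $\upsilon,c>0$ with the following property. If a round of order $m$ starts with an optimality gap $t\le\upsilon$ such that $n_m^4t\le1$, then it decreases $F$ by*

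$$\delta\ge c\,|\mathcal P_m|^{-1}\min\{4^mt^{2\theta},\,t\}.$$

*Proof.* We may assume that $t>0$. Apply Proposition 2.2 after multiplying $F-\min F$ by a cutoff function. On a ball containing $\{F\le\min F+1\}$ in its interior, this gives

$$F-\min F=\tfrac12\|\Phi\|^2,$$

where $\Phi$ has a Lipschitz Jacobian. At minimizers, $\|\partial_j\Phi\|^2=\partial_{jj}^2F$. For small $\upsilon$, the norms $\|\partial_j\Phi\|$ are thus bounded away from zero on $\{F\le\min F+\upsilon\}$.

Number the iterates of the round from $0$, and put

$$y_k=\Phi(x_k),\qquad\mathbf n_j=\frac{\partial_j\Phi(x_0)}{\|\partial_j\Phi(x_0)\|},\qquad\beta=\max_{\pi\in\mathcal P_m}|\langle y_0,v(\pi)\rangle|.$$

The norms of $y_k$, $s_k$ and $d_k$ are all at most $C\sqrt t$.

*Upper bound on $\beta$.* Let $\rho=\sum\|d_k\|$ and $\epsilon_k=a_k\|d_k\|+\rho\sqrt t$. By (11), $\rho\le Cn_m\sqrt\delta$. Since $\sum a_k\le1+|\mathcal P_m|/2$ and $n_m^2\sqrt t\le1$, (11) also gives

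$$\sum_k\epsilon_k\le C\sqrt{|\mathcal P_m|\,\delta}.\tag{22}$$

Let $j=j_k$. Adding the two identities in (10) gives

$$\partial_jF(x_k)+\partial_jF(x_{k+1})=-2a_kp_k+e_k.\tag{23}$$

As $\partial_jF=\langle\partial_j\Phi,\Phi\rangle$, we deduce that $|\langle\mathbf n_j,y_k+y_{k+1}\rangle|\le C\epsilon_k$. By Taylor's formula, the component of $y_{k+1}-y_k$ orthogonal to $\mathbf n_j$ has norm at most $C\rho\|d_k\|\le C\epsilon_k$. Therefore

$$\|y_{k+1}-S_{\mathbf n_j}y_k\|\le C\epsilon_k.$$

At the centre of a word, $a_k=1/2$ and $\partial_jF(x_k)=-p_k$. There we also have

$$\|y_{k+1}-y_k\|\le C\epsilon_k,\qquad|\langle\mathbf n_j,y_k\rangle|\le C\epsilon_k.$$

Define $\tilde y_0=y_0$, with $\tilde y_{k+1}=\tilde y_k$ at centres and $\tilde y_{k+1}=S_{\mathbf n_j}\tilde y_k$ elsewhere. These maps are isometries, so $\|y_k-\tilde y_k\|\le C\sum_i\epsilon_i$. Each palindrome $\pi$ returns $\tilde y_k$ to $y_0$, and at its centre $\langle\mathbf n_j,\tilde y_k\rangle=\langle v(\pi),y_0\rangle$. By (22),

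$$\beta^2\le C|\mathcal P_m|\,\delta.\tag{24}$$

*Lower bound on $\beta$.* Let $\Delta=\varepsilon\min\{4^mt^{2\theta},t\}$, where $\varepsilon\le1/2$ is a small constant. Follow the gradient flow from $x_0$ until $F$ has decreased by $\Delta$. By (3), it reaches a point $x_0+h$ with $\|h\|\le C\Delta t^{-\theta}$. Hence $\|h\|^2\le C\varepsilon4^m\Delta$. Since $4^m\sqrt t\le1$, we have $\sqrt t\|h\|^2\le C\varepsilon\Delta$ and $\|h\|^2\le C\sqrt t$.

Put $v=D\Phi(x_0)h$, so that $\|y_0+v-\Phi(x_0+h)\|\le C\|h\|^2$. For $\varepsilon$ small enough,

$$\tfrac12\|y_0+v\|^2\le t-\Delta+C\sqrt t\,\|h\|^2\le t-\Delta/2.$$

Expanding the square and applying Lemma 4.2, we get

$$\Delta+\|v\|^2\le-2\langle y_0,v\rangle\le C\beta\big(\|v\|+\sqrt\Delta\big).$$

Thus $\Delta\le C\beta^2$, and (24) completes the proof. ∎

**Theorem 4.1.** *Let Assumptions 2.2 and 4.1 hold, and use the palindromic schedule. There exist $\upsilon,C>0$ such that, whenever $F(x_0)\le\min F+\upsilon$ and $\ell\ge2$,*

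$$F(x_\ell)-\min F\le C\Big(\frac{(\log\ell)^{3N-2}}\ell\Big)^{\vartheta},\qquad\vartheta=\begin{cases}\dfrac2{2\theta-1}&\text{if }\theta\le3/4,\\[2mm]\dfrac4{8\theta-5}&\text{if }\theta>3/4.\end{cases}$$

*In both cases, $\vartheta>1/(2\theta-1)$.*

*Proof.* Let $\alpha=\min\{\theta-\frac12,\frac14\}$, so that $1/\vartheta=2\theta-1-\alpha\ge\alpha$. Decrease $\upsilon$ until $n_0\le\upsilon^{-\alpha}$. Let $t_i$ be the gap at the start of stage $i$.

Suppose that $t_{i+1}>2^{-\vartheta}t_i$, and take the largest $m\le i$ such that $n_m\le t_i^{-\alpha}$. If $m=i$, then $t_i^{1/\vartheta}\le t_i^\alpha\le2^{-i}$.

If $m<i$, (8) gives $2^m\ge c(i+1)^{1-N}t_i^{-\alpha}$. Moreover, $n_m^4t_i\le1$ and $4^mt_i^{2\theta}\le t_i$. The gap stays in $[2^{-\vartheta}t_i,t_i]$ during the stage. Applying Lemma 4.3 to its $2^{i-m}$ rounds of order $m$ gives

$$t_i\ge c\,(i+1)^{1-N}2^{i+m}t_i^{2\theta}\ge c'(i+1)^{2-2N}2^it_i^{2\theta-\alpha}.$$

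In every case, therefore,

$$t_{i+1}\le\max\Big\{2^{-\vartheta}t_i,\ C\big((i+1)^{2N-2}2^{-i}\big)^\vartheta\Big\}.$$

By induction, $t_i\le C'((i+1)^{2N-2}2^{-i})^\vartheta$. By (8), an iteration $\ell$ in stage $i$ satisfies $2^i-1\le\ell\le C(i+1)^N2^i$. The stated bound follows. ∎

**Corollary 4.1.** *Let $F$ be a quadratic function whose Hessian $Q$ has unit diagonal and satisfies $Q\succeq\mu\mathrm I$, with $\mu>0$. Take scalar blocks, $R=0$ and $A_\ell=1$, and repeat the round of order $m=\lceil\log_4(1/\mu)\rceil$. Then the gap is reduced by a factor $\varepsilon\le1/2$ within*

$$C\mu^{-1/2}\big(\log(2/\mu)\big)^{2N-2}\log(1/\varepsilon)$$

*updates, where $C$ depends only on $N$.*

*Proof.* Take $\Phi(x)=Q^{1/2}(x-\widehat x)$ in the proof of Lemma 4.3, where $\widehat x$ is the minimizer. The terms $\rho\sqrt t$ are absent, so (24) holds for every $t$. Lemma 4.2 with $h=x_0-\widehat x$ gives $\|y_0\|\le C\beta$. Each round thus multiplies the gap by at most $1-c/|\mathcal P_m|$, and (8) gives the count. ∎

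## 5 Application and Lower Bounds

### 5.1 Factorization problems

Let $\mathcal H$ be a linear operator, let $\lambda>0$, and consider

$$G(U,V)=\tfrac12\|\mathcal H(UV^\top)-z\|^2+\tfrac\lambda2\big(\|U\|^2+\|V\|^2\big)+R_1(U)+R_2(V),$$

where $R_1$ and $R_2$ combine $\ell_1$ penalties and linear constraints. This model covers regularized matrix completion, nonnegative factorization and blind deconvolution.

Remark 2.1(i) applies, so Theorem 3.2 and Corollary 3.1(i) hold for all data and all feasible initial points. No rank or nondegeneracy condition is needed. Each iteration is a strongly convex subproblem of the same type as in alternating minimization. When $R=0$, the method is alternating least squares, over-relaxed by the factors (6).

### 5.2 Lower bounds

For an integer $q\ge2$, take scalar blocks, $R=0$ and

$$F(x)=\tfrac12\Big(\sum_{j=1}^Nx^{(j)}\Big)^2+\sum_{j=1}^N(x^{(j)})^{2q}.\tag{25}$$

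By convexity, $\|\nabla F(x)\|\ge F(x)/\|x\|\ge cF(x)^\theta$ with $\theta=1-1/(2q)$. With the metrics of Remark 2.1(ii), Theorem 4.1 applies. When $N=2$, so do Theorem 3.2 and Remark 3.1.

The following bounds concern the worst initial point, which may depend on $\ell$. They should be compared with the uniform upper bounds above.

**Proposition 5.1.** *For (25), let $\mathcal E_\ell$ be the supremum of $F(x_\ell)$ over $x_0$ in a fixed neighbourhood of $0$. The following bounds hold for some $c>0$ and all large $\ell$.*

*(i) Every method that changes one coordinate at a time and never increases $F$ has $\mathcal E_\ell\ge c\,\ell^{-2/(2\theta-1)}$.*

*(ii) Under Assumption 2.2 with fixed constants, stepsizes bounded away from $2$ give $\mathcal E_\ell\ge c\,\ell^{-1/(2\theta-1)}$, whatever the order.*

*(iii) Under the same assumption, the bound in (ii) also holds for $N=3$, the cyclic order, and any stepsizes in $[\underline\gamma,2)$ with $\underline\gamma>0$.*

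*Proof.* Start from $x_0=(\varepsilon,-\varepsilon,0,\dots,0)$, and let $\Sigma_k$ be the sum of the coordinates of $x_k$. Since $F(x_k)\le2\varepsilon^{2q}$, we have $|x_k^{(j)}|\le2\varepsilon$, $|\Sigma_k|\le2\varepsilon^q$ and $\|d_k\|\le4\varepsilon^q$. If $|x_\ell^{(1)}-\varepsilon|\le\varepsilon/2$, then $F(x_\ell)\ge(\varepsilon/2)^{2q}$. It thus suffices to bound the displacement of the first coordinate.

(i) The displacement is at most $4\ell\varepsilon^q$. Take $\varepsilon^{q-1}=1/(8\ell)$.

(ii) By (11), the displacement is at most $C\sqrt\ell\,\varepsilon^q$. Take $\varepsilon^{2q-2}=c'/\ell$ with $c'$ small.

(iii) By (23), $b_k:=\Sigma_k+\Sigma_{k+1}$ satisfies $|b_k|\le C(\varepsilon^{2q-1}+a_k\|d_k\|)$. Two successive updates of the first coordinate, at times $k$ and $k+3$, change it by

$$\Sigma_{k+1}-\Sigma_k+\Sigma_{k+4}-\Sigma_{k+3}=-b_k+2b_{k+1}-2b_{k+2}+b_{k+3}.$$

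Grouping these updates in pairs and using (11), we bound the displacement by $C(\ell\varepsilon^{2q-1}+\sqrt\ell\,\varepsilon^q)$. The choice of $\varepsilon$ made in (ii) applies again. ∎

For these values of $\theta$, the value rate of Theorem 3.2 is therefore optimal, and it requires stepsizes that approach $2$. With three blocks and stepsizes bounded away from zero, the cyclic order must also be abandoned. Theorem 4.1 is optimal up to logarithms at $\theta=3/4$. We do not know whether its exponent can be improved for $\theta>3/4$, or whether it extends to three or more blocks of arbitrary size.
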